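# A Short Proof of the Stability Theorem for the Limit Model of the Factorized Distribution Algorithm on Chain-Structured Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang (2004) studied the infinite-population limit of the factorized distribution algorithm (FDA) with two-tournament selection and a Markov chain model. For an injective objective function on bit strings that is a sum of terms in adjacent variables, he proved that the distribution concentrated at the global optimum is the only asymptotically stable fixed point. This paper gives a short, self-contained proof of that theorem, including the classification of all fixed points. The proof rests on one inequality for the growth of the mean fitness. We also show that the stability conclusion remains true if injectivity is weakened to uniqueness of the optimum. Under Zhang's original assumptions, a further argument shows that every trajectory converges to the distribution concentrated at the best point of its initial support.**

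***Index Terms*—Additively decomposable function, estimation of distribution algorithms (EDAs), factorized distribution algorithm (FDA), mean fitness, stability, tournament selection.**

## I. Introduction

An estimation of distribution algorithm (EDA) repeatedly samples a population from a probability model, selects good solutions, and refits the model to them [2]. In the factorized distribution algorithm (FDA) [3], the model is chosen to match the interactions among the variables of the objective function. With an infinite population, one generation becomes a deterministic map on distributions. The iteration of this map is called the limit model.

Zhang [1] analyzed the limit model of FDA with two-tournament selection for injective functions of the form $\sum_i f_i(x_i,x_{i+1})$. His main result [1, Theorem 11] says that the point mass at the global optimum is the unique asymptotically stable fixed point. Besides a local estimate at the optimum, his proof has two substantial parts.

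- The other point masses are shown to be unstable by a dynamic programming lemma and a case analysis, which produce a two-point perturbation whose trajectory can be computed.
- Nondegenerate fixed points are excluded by locating the last random transition of the chain and estimating, in a long calculation, how selection changes it.

Several other works are close to the present one. Mühlenbein [4] studied the response of the mean fitness to selection. Zhang and Mühlenbein [5] used the mean fitness to study global convergence. They treated EDAs that reproduce the selected distribution exactly, and FDA with proportional selection. Zhang [6] proved global convergence of FDA with truncation selection for a class of additively decomposable functions. Malagò, Matteucci, and Pistone [7] studied the mean fitness on exponential families, where it is linear in the expectation parameters if the model contains all the interactions of the function. Akimoto and Ollivier [8] proved monotone improvement of quantiles under truncation selection and of the mean under proportional selection. Neil and Rowe [9] also addressed stable fixed points of infinite-population EDAs, but we have not seen their report. We know of no published proof of Zhang's theorem other than the original.

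The purpose of this paper is to replace both substantial parts of that proof by one observation. Refitting the model leaves the mean fitness unchanged, while selection raises it by an amount that forces every trajectory to a point mass. Consequently, only point masses can be fixed, and a trajectory that starts with mean fitness above $f(z)$ cannot end at $z$. The use of mean fitness as a Lyapunov function is an old idea, and our contribution is to show that it yields the whole theorem in a few lines. The proof consists of Lemmas 1–3 and Theorem 4 and relies on no cited result.

Sections IV-B and IV-C contain two additions that this proof does not need. The first allows ties among nonoptimal points. The second determines the basins of attraction for injective chain-structured functions, a problem posed in the conclusion of [1].

## II. Preliminaries

Let $n\ge2$ and $\Omega=\{0,1\}^n$. For a probability density function (pdf) $p$ on $\Omega$, we write $p(x_i)$ and $p(x_i,x_{i+1})$ for its marginals. The *support* of $p$ is the set on which it is positive. Define

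$$
(\Pi p)(x)=\frac{\prod_{i=1}^{n-1}p(x_i,x_{i+1})}{\prod_{i=2}^{n-1}p(x_i)},\qquad \frac00=0. \tag{1}
$$

As in [1], $PF(2)$ is the set of pdfs with $\Pi p=p$.

The *degenerate pdf* (dpdf) $\delta_z$ puts mass one at $z\in\Omega$. It is denoted by $\mathrm{dep}(x,z)$ in [1]. Distances are measured by $d(p,q)=\sum_x|p(x)-q(x)|$, so that

$$
d(p,\delta_z)=2\,[1-p(z)]. \tag{2}
$$

Let $p$ be a fixed point of a map from $PF(2)$ into itself. It is *stable* if, for each $\varepsilon>0$, all trajectories starting close enough to $p$ stay within distance $\varepsilon$ of $p$. Otherwise it is *unstable*. It is *asymptotically stable* if it is stable and all trajectories starting close enough to $p$ converge to $p$.

## III. The Limit Model of FDA

The problem is to maximize $f:\Omega\to\mathbb R$. The assumptions of [1, Section IV-C] are the following.

- **(A1)** $f(x)=\sum_{i=1}^{n-1}f_i(x_i,x_{i+1})$.
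- **(A2)** $f(x)\ne f(x')$ whenever $x\neq x'$.

When $f$ has a unique maximizer, we denote it by $y^*$.

In a two-tournament, points $X$ and $X'$ are drawn independently from $p$ and the one with the larger value of $f$ wins, ties being broken at random. The pdf of the winner is

$$
p^s(x)=p(x)w(x),\qquad w(x)=P\{f(X)<f(x)\}+P\{f(X)\le f(x)\}. \tag{3}
$$

The heuristic function of FDA and its limit model are

$$
\Phi_2(p)=\Pi(p^s),\qquad p_{t+1}=\Phi_2(p_t),\quad p_0\in PF(2). \tag{4}
$$

These are equations (19)–(21) of [1]. The *mean fitness* of $p$ is $F(p)=\sum_x p(x)f(x)$.

### A. Model Fitting

The first assertion of the next lemma is a standard property of Markov chains. See [10] for the general theory, and compare [1, eq. (22)].

*Lemma 1:* For every pdf $p$ on $\Omega$, $\Pi p$ belongs to $PF(2)$ and has the same marginals as $p$ on all pairs $(x_i,x_{i+1})$. Consequently,

$$
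1-(\Pi p)(z)\le(n-1)\,[1-p(z)]\quad\text{for all } z\in\Omega, \tag{5}
$$

and, under (A1),

$$
F(\Pi p)=F(p). \tag{6}
$$

*Proof:* We can write (1) as

$$
(\Pi p)(x)=p(x_1)\prod_{i=1}^{n-1}p(x_{i+1}\mid x_i). \tag{7}
$$

Conditional pdfs given events of probability zero may be chosen arbitrarily, since both sides vanish when some $p(x_i)=0$. Thus $\Pi p$ is the law of a Markov chain. If its $i$th variable has pdf $p(x_i)$, then its $i$th pair has pdf $p(x_i,x_{i+1})$, and so its next variable has pdf $p(x_{i+1})$. By induction, all the adjacent pair marginals agree with those of $p$. Since (1) depends only on these marginals, $\Pi(\Pi p)=\Pi p$.

A point other than $z$ differs from $z$ on at least one of the $n-1$ adjacent pairs. Each of these $n-1$ events has the same probability under $\Pi p$ as under $p$, and that probability is at most $1-p(z)$. This gives (5). Each $f_i$ has the same mean under $\Pi p$ as under $p$, which gives (6). ■

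### B. Selection

*Lemma 2:* Under (A1), for every $p\in PF(2)$ and every $z\in\Omega$,

$$
F(\Phi_2(p))-F(p)\ \ge\ p(z)\,|F(p)-f(z)|. \tag{8}
$$

*Proof:* By (6), $F(\Phi_2(p))=F(p^s)=E\max\{f(X),f(X')\}$. Since $\max\{a,b\}=\frac12(a+b)+\frac12|a-b|$, we get

$$
F(\Phi_2(p))-F(p)=\frac12\sum_{x,x'}p(x)p(x')\,|f(x)-f(x')|.
$$

Keep only the terms with $x=z$ or $x'=z$. They add up to $p(z)\sum_xp(x)|f(x)-f(z)|$, which is at least $p(z)|F(p)-f(z)|$. ■

Inequality (8) says that the mean fitness cannot stall while a point of different fitness keeps a substantial probability.

## IV. Fixed Points of the Limit Model

### A. The Stability Theorem

*Lemma 3:* Assume (A1). Along any trajectory (4), $F(p_t)$ is nondecreasing with a finite limit $L$, and $p_t(z)\to0$ whenever $f(z)\ne L$. If (A2) also holds, then $p_t\to\delta_y$ for a point $y$ with $f(y)=L\ge F(p_0)$.

*Proof:* The sequence $F(p_t)$ is bounded, and it is nondecreasing by (8). Hence it converges and its increments tend to zero. By (8) again, $p_t(z)|F(p_t)-f(z)|\to0$, so $p_t(z)\to0$ if $f(z)\neq L$. Under (A2), at most one point has fitness $L$. The total mass is one, so such a point $y$ exists and $p_t(y)\to1$. ■

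*Theorem 4 (Zhang [1]):* Assume (A1) and (A2).

1) The fixed points of $\Phi_2$ are exactly the dpdfs.
2) If $z\ne y^*$, then $\delta_z$ is unstable.
3) $\delta_{y^*}$ is asymptotically stable.

In particular, $\delta_{y^*}$ is the unique asymptotically stable fixed point of $\Phi_2$.

*Proof:* 1) Neither selection nor $\Pi$ changes a dpdf. Conversely, a fixed point is the limit of its own trajectory, so it is a dpdf by Lemma 3.

2) For $0<\varepsilon<1$, start from

$$
p_0=\Pi\big((1-\varepsilon)\delta_z+\varepsilon\delta_{y^*}\big).
$$

By (2) and (5), $d(p_0,\delta_z)\le2(n-1)\varepsilon$. By (6), $F(p_0)>f(z)$. Lemma 3 then gives $p_t\to\delta_y$ with $f(y)>f(z)$. Therefore $d(p_t,\delta_z)\to2$, however small $\varepsilon$ is.

3) Put $e_t=1-p_t(y^*)$. The winner of a tournament differs from $y^*$ only if both contestants do, so $1-p_t^s(y^*)=e_t^2$. By (5),

$$
e_{t+1}\le(n-1)e_t^2.
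$$

If $e_0\le1/(2(n-1))$, induction gives $e_t\le2^{-t}e_0$ for all $t$. By (2), this proves both stability and convergence. ■

*Remark 1:* Parts 1), 2), and 3) contain Theorems 10, 9, and 6 of [1], respectively, and the final assertion is Theorem 11 of [1]. Like Theorem 6 there, the proof of 3) applies to any $f$ with a unique maximizer. It is essentially Zhang's argument, with a union bound in place of Bernoulli's inequality. The simplification lies in 1) and 2), which require no explicit trajectory and no estimate of a conditional probability.

*Remark 2:* If $\Pi$ is replaced by the product of the univariate marginals, we obtain the univariate marginal distribution algorithm. The step that then fails is (6), because fitting a product distribution can lower the mean fitness. This is consistent with the stability of strict local optima for that algorithm [1, Theorem 2].

### B. Objective Functions With Ties

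Without (A2), nondegenerate fixed points can occur. The same perturbation shows that they are unstable when the optimum is unique.

*Theorem 5:* Assume (A1), and suppose that $f$ has a unique maximizer $y^*$. Then $\delta_{y^*}$ is asymptotically stable and every other fixed point of $\Phi_2$ is unstable.

*Proof:* The proof of Theorem 4, part 3), gives the first assertion. Let $p\ne\delta_{y^*}$ be a fixed point with support $S$. Then $F(p)<f(y^*)$, and (8) shows that $f(z)=F(p)$ for all $z\in S$. For $0<\varepsilon<1$, let

$$
p_0=\Pi\big((1-\varepsilon)p+\varepsilon\delta_{y^*}\big).
$$

For $z\in S$, the denominator in (1) is positive at $\varepsilon=0$, so $p_0(z)\to(\Pi p)(z)=p(z)$ as $\varepsilon\to0$. These limits sum to one, and hence $p_0\to p$.

For each fixed $\varepsilon$, (6) gives $F(p_0)>F(p)$. By Lemma 3, $p_t(z)\to0$ for all $z\in S$ as $t\to\infty$. Thus $d(p_t,p)\to2$, and $p$ is unstable. ■

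### C. Basins of Attraction

We return to (A1) and (A2). Instability of $\delta_z$ does not by itself prevent a particular trajectory, such as the one starting from the uniform pdf, from converging to $\delta_z$. Two estimates of rates identify the limit.

*Lemma 6:* Assume (A1) and (A2), and let $y$ maximize $f$ on the support of $p_0$. Then, for all $t\geq 0$,

$$
p_t(y)\ge p_0(y)^{(t+1)^{n-1}}.
$$

*Proof:* See the Appendix. ■

*Lemma 7:* Assume (A1) and (A2). If $p_t\to\delta_z$, then there is a $T$ such that, for all $t\ge T$,

$$
1-p_t(z)\le2^{-2^{t-T}}.
$$

*Proof:* See the Appendix. ■

*Theorem 8:* Assume (A1) and (A2). Let $p_0\in PF(2)$, and let $y$ maximize $f$ on the support of $p_0$. Then $p_t\to\delta_y$. In particular, $p_t\to\delta_{y^*}$ if and only if $p_0(y^*)>0$.

*Proof:* By Lemma 3, $p_t\to\delta_z$ for some $z$. If $z\ne y$, then $p_t(y)\le1-p_t(z)$. Taking logarithms in Lemmas 6 and 7, we obtain

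$$
2^{t-T}\ln2\le(t+1)^{n-1}\ln\frac1{p_0(y)}\qquad(t\ge T),
$$

which is false for large $t$. ■

Thus, for these functions, the limit model started from the uniform pdf always converges to the dpdf at the global optimum.

## V. Conclusion

For chain-structured functions, model fitting preserves the mean fitness, and two-tournament selection increases it according to (8). These two facts classify the fixed points for injective functions and show that the nonoptimal ones are unstable, while a union bound gives stability at the optimum. We have also proved the stability statement assuming only a unique optimum, and determined the basins of attraction in the injective case.

All these results concern the limit model. The following questions are not addressed here.

- How large must a finite population be for FDA to follow its limit model to the optimum?
- How does the number of generations needed from the uniform pdf grow with $n$?
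- What remains true when the chain is learned from the population rather than fixed in advance?

## Appendix

*Proof of Lemma 6:* By (3), $p^s$ has the same support as $p$. By (1), the support of $\Pi p$ is determined by that of $p$. For $p\in PF(2)$, it follows that $\Phi_2(p)$ has the same support as $\Pi p=p$. Hence all the $p_t$ have the same support.

For a pdf $p$ with this support, define

$$
c_1(p)=p(x_1=y_1),\qquad c_i(p)=p(x_i=y_i\mid x_{i-1}=y_{i-1})\quad(2\le i\le n).
$$

Let $R_i(p)=c_i(p)\cdots c_n(p)$ and $R_{n+1}(p)=1$. For $p\in PF(2)$, (7) gives $R_1(p)=p(y)$, and we claim that

$$
c_i(\Phi_2(p))\ge R_i(p)\qquad(1\le i\le n). \tag{9}
$$

The proof of the claim uses Bellman's principle of optimality, which also underlies [1, Lemma 8]. Fix $i$. Split each point as $x=(u,v)$, where $u=(x_1,\dots,x_{i-1})$, and write $y=(\bar u,\bar v)$. Let $U$ be the set of prefixes $u$ that have positive probability and end in $y_{i-1}$. For $i=1$, let $U$ consist of the empty prefix. By (7),

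$$
p(u,v)=p(u)r(v)\qquad(u\in U),
$$

where the pdf $r$ does not depend on $u$, and $r(\bar v)=R_i(p)$.

If $r(v)>0$, then $(\bar u,v)$ is in the support, so $f(\bar u,v)\le f(\bar u,\bar v)$. By (A1), the difference $f(u,v)-f(u,\bar v)$ is the same for all $u\in U$. The weight $w$ in (3) is a nondecreasing function of fitness, so $w(u,v)\le w(u,\bar v)$ for all such $u$ and $v$. Consequently, for $u\in U$,

$$
p^s(u,\bar v)=r(\bar v)\,p(u)\,w(u,\bar v)\ \ge\ r(\bar v)\sum_vp(u)r(v)w(u,v)=R_i(p)\,p^s(u).
$$

Sum over $u\in U$ and divide by $\sum_{u\in U}p^s(u)$. Since $v=\bar v$ implies $x_i=y_i$, we obtain $c_i(p^s)\ge R_i(p)$. By Lemma 1, $c_i(\Phi_2(p))=c_i(p^s)$, and (9) follows.

Now put $\ell_i(t)=-\ln R_i(p_t)$ and $A=-\ln p_0(y)$, so that $\ell_i(0)\le A$. By (9),

$$
\ell_i(t+1)\le\ell_i(t)+\ell_{i+1}(t+1),
\qquad\text{and hence}\qquad
\ell_i(t)\le A+\sum_{\tau=1}^{t}\ell_{i+1}(\tau).
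$$

Since $\ell_{n+1}=0$, we have $\ell_n(t)\le A$. If $i<n$ and $\ell_{i+1}(\tau)\le A(\tau+1)^{n-i-1}$ for all $\tau$, then

$$
\ell_i(t)\le A+tA(t+1)^{n-i-1}\le A(t+1)^{n-i}.
$$

Downward induction gives $\ell_1(t)\le A(t+1)^{n-1}$, as required. ■

*Proof of Lemma 7:* Let $\gamma>0$ and $\Gamma$ be the smallest and largest values of $|f(x)-f(x')|$ over $x\ne x'$. Put $e_t=1-p_t(z)$. Let $a_t$ and $b_t$ be the probabilities under $p_t^s$ of being better than $z$ and worse than $z$, respectively. By (A2), $1-p_t^s(z)=a_t+b_t$.

The winner is worse than $z$ only if both contestants are, so $b_t\le e_t^2$. By (6) and Lemma 3, $F(p_t^s)=F(p_{t+1})\le f(z)$. Therefore

$$
\gamma a_t-\Gamma b_t\le F(p_t^s)-f(z)\le0.
$$

Combining these bounds with (5) gives

$$
e_{t+1}\le(n-1)(a_t+b_t)\le Ke_t^2,\qquad K=(n-1)(1+\Gamma/\gamma)\geq 1.
$$

Choose $T$ with $Ke_T\le\frac12$. Since $Ke_{t+1}\le(Ke_t)^2$, we have $e_t\le Ke_t\le2^{-2^{t-T}}$ for all $t\ge T$. ■

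## References

[1] Q. Zhang, "On stability of fixed points of limit models of univariate marginal distribution algorithm and factorized distribution algorithm," *IEEE Trans. Evol. Comput.*, vol. 8, no. 1, pp. 80–93, 2004.

[2] P. Larrañaga and J. A. Lozano, *Estimation of Distribution Algorithms: A New Tool for Evolutionary Computation*. Norwell, MA: Kluwer, 2001.

[3] H. Mühlenbein, T. Mahnig, and A. O. Rodriguez, "Schemata, distributions and graphical models in evolutionary optimization," *J. Heuristics*, vol. 5, pp. 215–247, 1999.

[4] H. Mühlenbein, "The equation for response to selection and its use for prediction," *Evol. Comput.*, vol. 5, no. 3, pp. 303–346, 1998.

[5] Q. Zhang and H. Mühlenbein, "On the convergence of a class of estimation of distribution algorithms," *IEEE Trans. Evol. Comput.*, vol. 8, no. 2, pp. 127–136, 2004.

[6] Q. Zhang, "On the convergence of a factorized distribution algorithm with truncation selection," *Complexity*, vol. 9, no. 4, pp. 17–23, 2004.

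[7] L. Malagò, M. Matteucci, and G. Pistone, "Towards the geometry of estimation of distribution algorithms based on the exponential family," in *Proc. Foundations of Genetic Algorithms XI*, 2011.

[8] Y. Akimoto and Y. Ollivier, "Objective improvement in information-geometric optimization," in *Proc. Foundations of Genetic Algorithms XII*, 2013, arXiv:1211.3831.

[9] J. R. Neil and J. E. Rowe, "Stable fixed points of fixed-graph estimation of distribution algorithms in the infinite population limit," Tech. Rep., Univ. Birmingham, U.K., 2005.

[10] M. J. Wainwright and M. I. Jordan, "Graphical models, exponential families, and variational inference," *Found. Trends Mach. Learn.*, vol. 1, no. 1–2, pp. 1–305, 2008.
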